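\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Build}{\textsc{Build}}
\newcommand{\Patch}{\textsc{Patch}}
\newcommand{\Best}{\textsc{Best}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Eval}{\textsc{Eval}}
\DeclareMathOperator{\spr}{spr}

\title{Fully-Dynamic Decision Trees\\ with Update Time Almost Linear in $1/\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that maintains a decision tree while labeled examples with $d$ real-valued features are inserted and deleted, so that every split always has Gini gain within an additive $\beta$ of the best one. If at most $n$ examples are present at once, it uses space $O(nd)$ and has worst-case update time $O(d\log^3 n/\beta^{1+o(1)})$. A variant has amortized update time $O(d\log^2 n/\beta^{1+o(1)})$. The previous bounds were quadratic in $1/\beta$ for amortized time (Bressan, Damay and Sozio) and cubic for worst-case time (Bressan and Sozio), each with one more factor of $\log n$. We also show that the product $d/\beta$ is optimal up to subpolynomial factors among algorithms with fast queries, unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search.
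\end{abstract}

\section{Introduction}\label{sec:intro}
A decision tree classifies a point by passing it from the root to a leaf through a sequence of threshold tests, called splits. The standard way to learn one is greedy: choose the split with the largest Gini gain on the training set, and recurse on its two sides. In the \emph{fully dynamic} setting the training set changes through arbitrary insertions and deletions, and the tree has to follow it.

Bressan, Damay and Sozio~\cite{BDS} formalized this task through \emph{$(\alpha,\beta)$-feasibility}. Every split must have gain within $\beta$ of the maximum. A vertex whose Gini index is at least $\alpha$ must be split, unless it has depth $h$ or holds at most $k$ examples. For $d$ real-valued features and at most $n$ examples, their main theorem gives space $O(nd)$ and amortized update time
\[
O\Big(\frac{d\log^3 n}{\eps_0^2}\Big),\qquad \eps_0=\Theta\big(\min(1/k,\alpha,\beta)\big).
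\]
Bressan and Sozio~\cite{BS} then obtained worst-case update time $O(d\log^4 n/\min(\alpha,\beta)^3)$, for a slightly different stopping rule. They also gave conditional evidence that some polynomial dependence on $1/\beta$ is needed. This leaves the question of the right exponent. We show that it is $1$, for amortized and worst-case time alike, under a hypothesis on CNF satisfiability.

The quadratic dependence has two sources. A subtree holding $m$ examples is rebuilt after about $\beta m$ updates. Moreover, a split may cut off only a fraction $\beta$ of the examples, so a rebuild may scan each example $1/\beta$ times before the set containing it is halved. We remove the second source by treating a long path of unbalanced splits as one decremental problem. The small sides are deleted from a data structure, which then reports the next split. For $m\ge\beta^{-2}$, histograms suffice. For smaller sets they are too slow, and these sets cannot be ignored, since every rebuild ends in them. There we reduce the search for a split to maximizing a prefix sum plus a low-degree polynomial. We solve that problem in amortized time $\beta^{-o(1)}$ by caching earlier queries. Finally, a pipeline of persistent trees gives worst-case bounds at the price of one factor of $\log n$, with no loss in $\beta$.

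Our results are the following.
\begin{itemize}
\item A deterministic $(\alpha,\beta)$-feasible algorithm with space $O(nd)$, query time linear in the height of the tree, and worst-case update time $O(d\log^3 n/\beta^{1+o(1)})$ (Theorem~\ref{thm:main}). The bound does not depend on $\alpha$, $k$ or $h$, which may even be chosen at query time.
\item A variant with amortized update time $O(d\log^2 n/\beta^{1+o(1)})$ (Theorem~\ref{thm:amortized}).
\item A reduction showing that update time $(d/\beta)^{1-\delta}$ with query time $d^{1-\delta}$ would give an exponential speedup for CNF satisfiability (Theorem~\ref{thm:lb}). It holds for binary features and for every polynomial relation among $d$, $n$ and $1/\beta\le n$.
\end{itemize}

\noindent\textbf{Related Work.}
The closest works are \cite{BDS} and \cite{BS}. From \cite{BDS} we take the smoothness of the gain, and the rule of rebuilding a subtree once it has received enough updates. From \cite{BS} we take the idea of letting a new tree catch up through batches of updates of halving size, which share the error budget. The results of \cite{BS} also cover information gain, regression and boosting, which we do not treat. The paper \cite{BDS} also gives amortized time $O(d\log^2 n/\eps_0)$ for categorical features, and $O(dh^*\log^2 n/\eps_0)$ for trees of height $h^*$. In these special cases its bounds can be smaller than our amortized bound by the factor $\beta^{-o(1)}$.

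Hoeffding trees~\cite{DH} handle insertions of i.i.d.\ examples. Tatti~\cite{TattiSparse} and Ta and Vu~\cite{TV} study the time and space needed to approximate a single split in a stream. The degree-one case of our polynomial maximization problem is a dynamic convex hull problem. It is solved by the structure of Overmars and van Leeuwen~\cite{OvL}, which Tatti~\cite{TattiAUC} adapted to label counts. We also use several standard tools: quantiles as candidate thresholds, charging work to the smaller side of a partition, rebuilding in the background~\cite{Overmars}, and path copying~\cite{DSST}. Our lower bound starts from Williams' reduction of satisfiability to orthogonal vectors~\cite{Williams}.

\section{Preliminaries}\label{sec:prelim}
Proofs omitted from the text are in the Appendix. Logarithms are binary. An example is a pair $(x,y)\in\R^d\times\{0,1\}$, and it is \emph{positive} if $y=1$. A \emph{split} $\sigma=(j,t)\in[d]\times\R$ divides a multiset $S$ of examples into the sides $S_-=S[x_j\le t]$ and $S_+=S[x_j>t]$. It is \emph{trivial} on $S$ if one side is empty.

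\begin{definition}
Let $p$ be the fraction of positive examples in $S$. The Gini index of $S$ is $g(S)=2p(1-p)$, and the gain of $\sigma$ is
\[
G(S,\sigma)=g(S)-\frac{|S_-|}{|S|}g(S_-)-\frac{|S_+|}{|S|}g(S_+).
\]
Both are zero if $S$ is empty. We write $G(S)=\max_\sigma G(S,\sigma)$, and call $\sigma$ \emph{$\beta$-optimal} on $S$ if $G(S,\sigma)\ge G(S)-\beta$.
\end{definition}

We always have $0\le G(S,\sigma)\le g(S)\le\frac12$. Versions of the last two facts below appear in \cite{BDS} and \cite{TV}, respectively.

\begin{lemma}\label{lem:gini}
Let $|S|=m\ge1$.
\begin{enumerate}
\item If one side of $\sigma$ has $a$ examples, $b$ of them positive, and $0<a<m$, then
\[
G(S,\sigma)=\frac{2(b-pa)^2}{a(m-a)}\le\frac{2\min(a,m-a)}{m}.
\]
\item If $S'$ results from $S$ by $c$ insertions and deletions, then $|G(S,\sigma)-G(S',\sigma)|\le 3c/m$.
\item If $\sigma$ and $\sigma'$ disagree on $c$ examples of $S$, then $|G(S,\sigma)-G(S,\sigma')|\le 2c/m$.
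\end{enumerate}
\end{lemma}

\noindent\textbf{Decision trees.}
A decision tree is a rooted binary tree with a split $\sigma_v$ at each internal vertex $v$ and a label at each leaf. A point follows the splits down to a leaf and receives its label. We write $S_v$ for the multiset of examples of $S$ that pass through $v$.

\medskip\noindent\textbf{Algorithms.}
A fully dynamic algorithm starts from the empty multiset. It receives \emph{updates}, each of which inserts an example or deletes one that is present. The \emph{active set} after $t$ updates is $S^t$, and $n=\max(2,\max_t|S^t|)$. Between updates the algorithm answers queries for the label of a point $x$, to whose coordinates it has random access. All answers between two updates must agree with one decision tree, the \emph{maintained} tree, whose maximum height over time is $h^*$. We use a RAM with words of $\Theta(\log(nd/\beta))$ bits. A feature value occupies one word and is only compared or copied.

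\section{A Faster Fully Dynamic Decision Tree Algorithm}\label{sec:dyn}
We use the guarantee of \cite{BDS} without change.

\begin{definition}[\cite{BDS}]\label{def:feasible}
Let $k,h$ be positive integers and $\alpha,\beta\in(0,1]$. A decision tree is \emph{$(\alpha,\beta)$-feasible} for $S$, with pruning thresholds $k,h$, if each vertex $v$ satisfies the following.
\begin{enumerate}
\item It is a leaf if $|S_v|\le k$, or $g(S_v)=0$, or its depth is $h$. If none of these holds and $g(S_v)\ge\alpha$, it is internal.
\item If it is internal, then $\sigma_v$ is $\beta$-optimal on $S_v$.
\item If it is a leaf, then its label is a majority label of $S_v$.
\end{enumerate}
An algorithm is $(\alpha,\beta)$-feasible if the maintained tree is always $(\alpha,\beta)$-feasible for the active set.
\end{definition}

Throughout, $\psi$ stands for a quantity
\[
\psi=2^{O(\log^{4/5}(2/\beta))},
\]
where the constant in the exponent is absolute and may change between statements. Thus $\psi=O(\beta^{-\delta})$ for every fixed $\delta>0$.

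\begin{theorem}\label{thm:main}
For all $k,h,\alpha,\beta$ as above, there is a deterministic $(\alpha,\beta)$-feasible algorithm for $d$ real-valued features with query time $O(h^*)$, space $O(nd)$, and worst-case update time
\[
O\Big(\frac{d\,\log^2 n\,(\log n+\psi)}{\beta}\Big).
\]
It does not need to know $n$, and it reads $k,h,\alpha$ only when answering queries.
\end{theorem}

\begin{theorem}\label{thm:amortized}
The same holds with amortized update time $O\big(d\log n\,(\log n+\psi)/\beta\big)$ in place of the worst-case bound.
\end{theorem}

Let $\eps=2^{-\Lambda}$ be the largest power of two that is at most $\beta/16$. The algorithm stores an unpruned tree and prunes it while answering a query. It has two routines: \Build\ constructs a tree, and \Patch\ applies a batch of updates to one.

\Build\ (Algorithm~\ref{alg:build}) follows the larger side of each split until at most half of the examples remain, and then recurses on the pieces. The vertices that one call creates and does not replace form a path. We call this path a \emph{segment} and its first vertex a \emph{head}. Splits of large gain are found by a procedure \Best, given by Lemma~\ref{lem:finder} below. When all gains are small, any split is acceptable, and we use \emph{median splits} to keep the segment short. To define them, choose for each feature $j$ a value $\mu_j$ occurring in $S$ such that $S[x_j<\mu_j]$ and $S[x_j>\mu_j]$ both have size at most $|S|/2$. The at most $2d$ median splits are those that cut off these sets.

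\begin{algorithm}[ht]
\caption{\Build$(S)$}\label{alg:build}
\begin{algorithmic}[1]
\State $m\gets|S|$,\quad $R\gets S$,\quad $m_0\gets\infty$,\quad $Q\gets$ the list of median splits of $S$
\State $v\gets$ a new head,\quad $s(v)\gets m$
\While{$|R|>m/2$ and $R$ contains two distinct feature vectors}
  \State $\sigma\gets$ nil
  \If{$|R|\le m_0-\eps m/4$}
    \State $m_0\gets|R|$,\quad $\sigma\gets\Best()$
    \If{$G(R,\sigma)<\eps$} $\sigma\gets$ nil \EndIf
  \EndIf
  \If{$\sigma=$ nil} pop splits from $Q$ until one is nontrivial on $R$, and call it $\sigma$ \EndIf
  \State $\sigma_v\gets\sigma$; give $v$ one child for each side of $R$
  \State set aside the smaller side with its child, breaking ties arbitrarily
  \State $R\gets$ the other side,\quad $v\gets$ the other child
\EndWhile
\If{$|R|>m/2$ or $m=0$} make $v$ a leaf storing $R$
\Else\ set aside $R$ with $v$ \EndIf
\For{each pair $(R',v')$ set aside} replace $v'$ by $\Build(R')$ \EndFor
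\State \Return the tree
\end{algorithmic}
\end{algorithm}

Every vertex $v$ stores the two label counts of $S_v$. Every leaf stores a \emph{log}: a linked list of the examples it was built on and of the updates that have reached it since. Two operations change a stored tree.
\begin{itemize}
\item To \emph{route} an update, follow it to its leaf, adjust the counts on the way, and prepend it to the log.
\item To \emph{rebuild} a head $v$, collect the logs below $v$, recover $S_v$ by sorting the entries and cancelling deletions, and replace the subtree of $v$ by $\Build(S_v)$.
\end{itemize}
A \emph{state} is a tree obtained from an output of \Build\ by these operations. For a head $v$, let $c(v)$ be the number of updates routed through $v$ since it was built. A state is \emph{$\xi$-fresh} if $c(v)\le\xi s(v)$ for every head $v$. In \Patch\ (Algorithm~\ref{alg:patch}), a copy of a vertex inherits $s$ and $c$ from the original.

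\begin{algorithm}[ht]
\caption{\Patch$(X,U,\gamma)$, for a state $X$, a sequence $U$ of updates, and $\gamma>0$}\label{alg:patch}
\begin{algorithmic}[1]
\State route the updates of $U$, working on copies of the visited vertices so that $X$ is unchanged
\State let $u(v)$ be the number of updates of $U$ routed through $v$
\For{each topmost head $v$ with $u(v)>\gamma s(v)$} rebuild $v$ \EndFor
\State \Return the new state
\end{algorithmic}
\end{algorithm}

The next lemma, proved in Appendix~\ref{apx:dyn}, is what saves the factor $1/\beta$.

\begin{lemma}\label{lem:finder}
Let $S$ consist of $m$ examples, sorted by each feature. There is a deterministic structure of size $O(dm)$ that maintains $R\subseteq S$ under removals, starting from $R=S$. Whenever $|R|>m/2$ and $R$ has a nontrivial split, a call to \Best\ returns an $\eps$-optimal split on $R$ and its gain. The initialization, all removals, and up to $\min(m,2/\eps)$ calls take total time $O(dm)$ if $m\ge\eps^{-2}$, and $O(dm\psi)$ otherwise.
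\end{lemma}

\begin{lemma}\label{lem:build}
On $m\ge1$ examples, \Build\ takes time $O(dm(\log m+\psi))$ and space $O(dm)$. Each split it chooses is nontrivial and $4\eps$-optimal. Each segment has at most $2/\eps+2d+1$ vertices.
\end{lemma}
\begin{proof}
Consider one call. A split already popped from $Q$ is trivial on all later sets $R$. If all median splits are trivial on $R$ and $|R|>m/2$, then $x_j=\mu_j$ throughout $R$, for every $j$. Hence, inside the loop, $Q$ always contains a nontrivial split.

Between two calls to \Best\ the set $R$ loses at least $\max(1,\eps m/4)$ examples. So there are at most $\min(m,2/\eps)$ calls, and the bound on the segment follows. A split accepted from \Best\ is $\eps$-optimal. By Lemma~\ref{lem:gini}(1) it cuts off at least $\eps|R|/2\ge\eps m/4$ examples, so the next iteration calls \Best\ again. Thus, when a median split is used, the last call to \Best\ returned a gain below $\eps$, and fewer than $\eps m/4$ examples have been removed since. By Lemma~\ref{lem:gini}(2),
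\[
G(R)<2\eps+\frac{3\eps m/4}{m/2}<4\eps,
\]
so every split is $4\eps$-optimal on $R$.

We sort by each feature once, before the outermost call. Within a call, $R$ is kept in $d$ sorted doubly linked lists. Scanning the list of the split feature from both ends in lockstep finds the smaller side in time linear in its size. Each of its examples is then unlinked in time $O(d)$. After the loop, one pass over copies of the original lists produces the sorted lists of all the sets set aside. So, apart from Lemma~\ref{lem:finder} and the recursion, a call takes time $O(dm)$.

Every set set aside has size at most $m/2$. Each example therefore takes part in $O(1+\log m)$ calls, and at most $2\Lambda+1$ of them have fewer than $\eps^{-2}$ examples. The time bound follows, since $\psi$ absorbs the factor $\Lambda$. A call releases its working space before recursing, and the pending sets are disjoint. This gives the space bound.
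\end{proof}

\begin{lemma}\label{lem:fresh}
An $\eps$-fresh state for $S$ has the following properties.
\begin{enumerate}
\item At each internal vertex $w$, the split is $\beta$-optimal on $S_w$. At each leaf $w$, we have $G(S_w)\le\beta$.
\item Each path from the root has $O(\log n)$ heads and $O((d+1/\eps)\log n)$ vertices.
\item The subtree of a head $v$ has $O(1+d\,s(v))$ vertices and at most $s(v)+c(v)$ log entries.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $w$ lie in the segment of the head $v$. If $s(v)=0$, then $w=v$ is a leaf and $S_w$ is empty. Otherwise $w$ was built on a set $R$ with $|R|>s(v)/2$. The splits above $w$ have not changed since, so $S_w$ differs from $R$ by at most $\eps s(v)$ updates. By Lemma~\ref{lem:gini}(2), every gain has changed by at most $6\eps$. An internal vertex therefore has a $16\eps$-optimal split. A leaf had $G(R)=0$, so now $G(S_w)\le6\eps$.

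(2) Let $w$ be a head whose parent lies in the segment of $v$. When $v$ was built, at most $s(v)/2$ examples reached the position of $w$. As $\eps\le1/16$,
\begin{equation}\label{eq:shrink}
|S_w|\le(\tfrac12+\eps)s(v)\le\tfrac34(1-\eps)s(v)\le\tfrac34|S_v|.
\end{equation}
A head that holds no examples has $s=0$ and is a leaf. This bounds the number of heads on a path, and Lemma~\ref{lem:build} bounds the length of each segment.

(3) Routing adds one log entry, and rebuilding a descendant never increases their number. For the vertices, it suffices to count leaves. At most $|S_v|$ leaves hold an example. Any other leaf $w\ne v$ is a head, because a vertex in the segment of a head $u$ with $s(u)>0$ still holds more than $(\frac12-\eps)s(u)$ examples. Charge $w$ to the head $u$ of the segment of its parent.

The position of $w$ held an example when $u$ was built, so $u$ is charged at most $c(u)\le\eps s(u)$ times. By the length of its segment, it is also charged $O(d+1/\eps)$ times. Taking the geometric mean, it is charged $O(\sqrt{d|S_u|})$ times. By \eqref{eq:shrink}, the heads $u$ with $(4/3)^i\le|S_u|<(4/3)^{i+1}$ have disjoint subtrees, so at most $(3/4)^i|S_v|$ of them lie in the subtree of $v$. Summing over $i\ge0$ gives $O(\sqrt d\,|S_v|)$ charges, and $|S_v|\le2s(v)$.
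\end{proof}

\begin{lemma}\label{lem:query}
For all $k,h,\alpha$, an $\eps$-fresh state for $S$ determines an $(\alpha,\beta)$-feasible tree for $S$, which can be evaluated in time linear in its height.
\end{lemma}
\begin{proof}
Given $x$, walk down from the root. Stop at the first vertex $w$ that has $|S_w|\le k$, or $g(S_w)<\alpha$, or depth $h$, or is a stored leaf. Return the majority label of $S_w$, breaking ties towards $0$. This evaluates the stored tree cut at the stopping vertices. By Lemma~\ref{lem:fresh}(1), that tree satisfies Definition~\ref{def:feasible}, except at stored leaves $w$ that meet none of the first three conditions.

The definition requires such a $w$ to be internal. Since $G(S_w)\le\beta$, a trivial split is $\beta$-optimal there. So we regard $w$ as the top of a chain of trivial splits that ends at depth $h$, and give all leaves of the chain the majority label of $S_w$. The side leaves hold no examples. The resulting tree is feasible and gives the same answers.\footnote{A chain occurs only at a leaf built on two or more examples with the same feature vector. If such examples have different labels, Definition~\ref{def:feasible} itself can force a chain.}
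\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amortized}]
Keep one state and store the counters $c(v)$. Route each update, and then rebuild the topmost head on its path with $c(v)>\eps s(v)$, if there is one. The state is again $\eps$-fresh. Lemmas~\ref{lem:fresh} and~\ref{lem:query} give feasibility, the query time, the space, and routing time $O(d\log n/\eps)$. A rebuild of $v$ handles at most $s(v)+c(v)\le2c(v)/\eps$ log entries. It therefore costs $O(d(\log n+\psi)/\eps)$ per unit of $c(v)$, and it destroys this counter. Each update increments $O(\log n)$ counters.
\end{proof}

For the worst-case bound, we use the fact that \Patch\ needs no amortization.

\begin{lemma}\label{lem:patch}
Let $X$ be $\xi$-fresh, let $\xi+\gamma\le\eps$, and let $1\le|U|\le n$. Then $\Patch(X,U,\gamma)$ returns a $(\xi+\gamma)$-fresh state. Its time and additional space are, respectively,
\[
O\Big(d|U|\Big(\frac{\log n}{\eps}+\frac{\log n+\psi}{\gamma}\Big)\Big)
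\qquad\text{and}\qquad
O\Big(d|U|\Big(\frac{\log n}{\eps}+\frac1\gamma\Big)\Big).
\]
\end{lemma}
\begin{proof}
A surviving head has $u(v)\le\gamma s(v)$, and a new head has $c(v)=0$. This proves freshness. By Lemma~\ref{lem:fresh}(2), routing and copying take time and space $O(d|U|\log n/\eps)$. The heads to be rebuilt are among the copied vertices. Their subtrees are disjoint, so $\sum u(v)\le|U|$ and $\sum s(v)\le|U|/\gamma$ over these heads. By Lemma~\ref{lem:fresh}(3), their subtrees have $O(d|U|/\gamma)$ vertices and $O(|U|/\gamma)$ log entries in total. Sorting the entries and applying Lemma~\ref{lem:build} gives the bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n_t=\max_{\tau\le t}|S^\tau|$, and let
\[
\nu_t=\max_{x\in\{0,\dots,n_t\}}\frac{\eps x}{\lceil\log(x+2)\rceil}.
\]
Then $\nu_t\le\nu_{t+1}\le\nu_t+\eps$ and $\nu_t\le n_t\le t$. Also $\nu_t=O(\eps n/\log n)$ and $n_t=O(\nu_t\log n/\eps)$.

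\emph{The schedule.} At time $t\ge1$ we launch a job $(i,t)$ for $i=0$, and for every $i\ge1$ such that $2^i$ divides $t$ and $2^i\le\nu_t$. We call $i$ its \emph{level}. The job computes a state $X(i,t)$ for $S^t$, together with an integer \emph{rank}. Its work is spread over the times $t,\dots,t+2^i-1$. Queries after update $t$ are answered from $X(0,t)$, and $X(0,0)=\Build(\emptyset)$. There are two kinds of job.
\begin{itemize}
\item If $\nu_t\le2^{i+3}$, the job is \emph{full}. Let $i'=\max(i-1,0)$. The job recovers $S^t$ from the logs of $X(i',t-2^{i'})$ and the last $2^{i'}$ updates, and runs \Build\ on a copy of it. The rank is $i$.
\item Otherwise the job is \emph{partial}. Let $t'$ be the multiple of $2^{i+1}$ with $t-t'\in\{2\cdot2^i,3\cdot2^i\}$, and let $\ell$ be the rank of $X(i+1,t')$. The job runs \Patch\ on $X(i+1,t')$ with the updates $t'+1,\dots,t$ and with $\gamma=\eps/\ell$. The rank is $\ell$.
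\end{itemize}
The input states exist. For a full job with $i=0$ this is clear, and for $i\ge1$ we have $\nu_{t-2^{i-1}}\ge2^i-2^{i-1}=2^{i-1}$. For a partial job we have $t\ge\nu_t>8\cdot2^i$, so $t'>0$ and $\nu_{t'}>5\cdot2^i$. In every case the job that produces the input has finished by time $t-1$.

\emph{Feasibility.} A state of level $i$ and rank $\ell$ comes from an output of \Build\ through exactly $\ell-i$ calls to \Patch, each with $\gamma=\eps/\ell$. By induction and Lemma~\ref{lem:patch}, it is $\eps$-fresh. So Lemma~\ref{lem:query} applies to $X(0,t)$.

\emph{Time.} All levels and ranks are at most $\log n$. A full job has $n_t=O(2^i\log n/\eps)$. A partial job has $|U|\le3\cdot2^i\le n$ and $1/\gamma\le\log n/\eps$. By Lemmas~\ref{lem:build}, \ref{lem:fresh} and~\ref{lem:patch}, a job of level $i$ takes time
\[
O\big(2^i\,d\log n\,(\log n+\psi)/\eps\big)
\]
and space $O(2^i d\log n/\eps)$. These bounds hold with $\max(2,n_t)$ in place of $n$, so a sufficient rate of work is known at launch. At most one job per level runs at any time. Dividing by $2^i$ and summing over the $O(\log n)$ levels gives the claimed update time.

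\emph{Space.} We release the memory of job $(i,t)$ after time $t+2^{i+2}$. This is safe. The output of a partial job points into its input, but the input is released only after time $t'+2^{i+3}>t+2^{i+2}$. So, by induction, every state is intact until its own release. A full job reads its input only up to time $t+2^i-1\le(t-2^{i'})+2^{i'+2}$. All our structures can be made of linked records of $O(1)$ or $O(d)$ words. A job chains its records and returns them to free lists in constant time.

At most five jobs per level hold memory at once. A full job of level $0$ uses space $O(nd)$. Every other job has $2^i\le\nu_t$, so the space bounds form a geometric series with sum $O(\nu_td\log n/\eps)=O(nd)$. Finally, running jobs only read the last $\lfloor2\nu_t\rfloor+2$ updates. This number grows by at most one per step, so these updates can be kept in a queue, in space $O(nd)$.
\end{proof}

\noindent\textbf{The stopping rule of \cite{BS}.}
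That paper requires $v$ to be a leaf if $G(S_v)=0$, and internal if $G(S_v)\ge\alpha$. To meet this rule, run either algorithm with $\min(\alpha,\beta)/2$ in place of $\beta$. Stop each query at the first vertex that is a stored leaf or whose split currently has gain zero, which can be read from the counts of its children. Lemma~\ref{lem:fresh}(1) gives both requirements.

\section{Lower Bounds}\label{sec:lb}
We now show that a polynomial improvement in $d/\beta$ would contradict the following hypothesis. \emph{There is no $\delta'>0$ for which satisfiability of CNF formulas $\Phi$ on $v$ variables, with clauses of unrestricted width, can be decided in time $(2-\delta')^v|\Phi|^{O(1)}$.} We do not assume the bounded-width Strong Exponential Time Hypothesis, which fails under the recently announced subexponential algorithms for $k$-SAT. Those algorithms are not known to refute the hypothesis above; see~\cite{KPSXZ}.

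\begin{theorem}\label{thm:lb}
Fix rationals $\kappa>0$, $\mu\in(0,1]$ and $\delta\in(0,1)$. Suppose that an $(\alpha,\beta)$-feasible algorithm for binary features has amortized update time $O((d/\beta)^{1-\delta})$ and query time $O(d^{1-\delta})$ on all families of instances with
\[
k=1,\qquad h=n^{o(1)},\qquad d=n^{\kappa+o(1)},\qquad \alpha=\beta=n^{-\mu+o(1)}.
\]
Then the hypothesis above is false.
\end{theorem}

Query time $O(h^*)$ is well within the allowed bound. For such algorithms, taking $\mu=1$ and $\kappa$ small rules out update time $\beta^{-1+\delta}(d\log n)^{O(1)}$ under the hypothesis.

\begin{proof}
Let $\Phi$ have $D$ clauses, and assume first that $D=2^{o(v)}$. After adding $O(1)$ dummy variables, divide the variables into parts of sizes $L$, $\lceil\kappa L\rceil$ and $L$. Let $A,B,C$ be the sets of assignments to these parts, and let $N=2^L$. For an assignment $a$ to one part and a clause $t$, let $a_t=0$ if $a$ satisfies $t$, and $a_t=1$ otherwise. Then $(a,b,c)$ satisfies $\Phi$ exactly when $\sum_ta_tb_tc_t=0$. Set
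\[
Y=\max(D,L),\quad V=Y^5,\quad W=Y^8,\quad Z=\lceil N^{1-\mu}\rceil,\quad \alpha=\beta=\frac{Z}{NW},\quad h=D+L+1.
\]
For large $v$ we have $Z\le N/Y^2$, and hence $\beta\le Y^{-10}$.

\emph{The instance.} There are $L$ \emph{identity} features, two \emph{switches} $w_{t,0},w_{t,1}$ for each clause $t$, and one \emph{test} feature for each $b\in B$. For each $a\in A$ we insert a \emph{group} of examples whose identity features are the $L$ bits of $a$. Features not mentioned are $0$. The group consists of:
\begin{itemize}
\item one positive \emph{probe}, with all test features equal to $1$;
\item for each clause $t$ and each $z\in\{0,1\}$, two negative \emph{clause examples} with $w_{t,z}=1$ and with each test feature $b$ equal to $z\,a_tb_t$;
\item for each clause $t$, $V$ positive \emph{baits} with $w_{t,0}=w_{t,1}=1$;
\item $W$ \emph{fillers}, of which $V|a|$ are positive, where $|a|$ is the number of ones among the bits of $a$.
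\end{itemize}
Then we run one round for each $c\in C$. For each clause $t$ we insert $Z$ positive \emph{controls} whose only nonzero feature is $w_{t,1-c_t}$. We query all $N$ probes, and we delete the controls.

We claim that in round $c$, every feasible tree labels the probe of $a$ with $1$ if and only if $\sum_ta_tb_tc_t=0$ for some $b\in B$. We follow the probe through three stages. In each, the current vertex has a fraction $p=O(Y^{-2})$ of positive examples, depth below $h$, and a split of gain above $\beta=\alpha$. Since $g\ge G$, the vertex is internal and its split is nontrivial.

\emph{Stage 1: the first $D$ levels select $c$.} Call a clause $t$ \emph{resolved} once the path has split on $w_{t,1-c_t}$. Suppose that all splits so far are of this form, and that some clause is unresolved. All probes have then taken the $0$-side each time, and the current vertex holds $m=(1+o(1))NW$ examples.

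For an unresolved $t$, the switch $w_{t,c_t}$ cuts off $x_0=N(V+2)$ examples, and $w_{t,1-c_t}$ cuts off $x_0+Z$. In both cases exactly $2N$ are negative. By Lemma~\ref{lem:gini}(1), their gains are $F(x_0)$ and $F(x_0+Z)$, where
\[
\frac{F(x)}{x}=\frac{2(1-p-2N/x)^2}{m-x}.
\]
This ratio increases on $[x_0,m)$ and equals $(2+o(1))/(NW)$ at $x_0$. Hence
\[
F(x_0)=(2+o(1))Y^{-3},\qquad F(x_0+Z)-F(x_0)\ge(2+o(1))\frac{Z}{NW}>\beta.
\]
A test feature, or a switch of a resolved clause, is $1$ on at most $2D+1$ examples per group. Its gain is therefore $O(Y^{-7})$. Without the controls, an identity feature would give two equal halves whose positive fractions differ by at most $V/W$, for a gain of at most $\frac12Y^{-6}$. By Lemma~\ref{lem:gini}(2), the at most $N$ controls change this by $O(Y^{-8})$. So the only possible $\beta$-optimal splits are on $w_{t,1-c_t}$ with $t$ unresolved.

After $D$ levels, all clauses are resolved and no baits or controls remain. Each group retains its probe, its fillers, and the clause examples with $z=c_t$.

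\emph{Stage 2: the next $L$ levels isolate the group.} Suppose that fewer than $L$ further splits have been made, all on identity features. An unused identity feature gives two equal halves whose positive fractions differ by $V/(W+2D+1)$. Its gain is $(\frac12+o(1))Y^{-6}$. Every other feature has gain $O(Y^{-7})$. So the tree splits on an unused identity feature.

\emph{Stage 3: the last split searches $B$.} The vertex now holds the $m=W+2D+1$ remaining examples of the group of $a$. Let $r_b=\sum_ta_tb_tc_t$. The test feature $b$ cuts off the probe and $2r_b$ negative examples, so its gain is
\[
\frac{2(1-p(1+2r_b))^2}{(1+2r_b)(m-1-2r_b)}=\frac{2+o(1)}{(1+2r_b)W}=\Omega(Y^{-9}).
\]
A switch has gain $O(p^2/W)=O(Y^{-12})$, and the identity features are constant. Since $\beta\le Y^{-10}$, the tree splits on a test feature $b$, and this feature has $r_b=0$ whenever such a feature exists. The child containing the probe has depth $h$, so it is a leaf. Its majority label is $1$ exactly when $r_b=0$. This proves the claim.

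\emph{Running time.} By the claim, $\Phi$ is satisfiable if and only if some query returns $1$. As $Y=N^{o(1)}$, we have $n=N^{1+o(1)}$, and $d,h,\beta$ are as in the statement. There are $N^{2-\mu+o(1)}$ updates, each written down in time $N^{\kappa+o(1)}$. There are $N^2$ queries, on $N$ vectors that are written down once. The total time is
\[
N^{2+\kappa-\min(\mu,\delta\kappa)+o(1)}=O(2^{(1-2\zeta)v})
\]
for a constant $\zeta>0$.

This holds on every family of formulas with $D=2^{o(v)}$. So there is a constant $\lambda>0$ such that the time is at most $2^{(1-\zeta)v}$ whenever $v$ is large and $D\le2^{\lambda v}$. Otherwise, counterexamples with $\lambda\to0$ would form such a family. For $D>2^{\lambda v}$, exhaustive search takes time $|\Phi|^{O(1)}$.
\end{proof}

The construction also has an unconditional consequence. Take $D=1$, let $a_1=b_1=1$ for all $a$ and $b$, and let $c_1$ alternate between $0$ and $1$. Every $2Z$ updates then flip the labels of all $N$ probes. So for these inputs, any sequence of feasible trees changes its prediction on $\Omega(1/(\beta\log^8n))$ active examples per update, on average.

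\section{Conclusions and Future Work}
Feasible Gini trees on real-valued features can be maintained deterministically, in linear space, with worst-case update time $d/\beta$ up to subpolynomial factors. Under the hypothesis of Section~\ref{sec:lb}, this is optimal for algorithms with fast queries. Our results are asymptotic: the factor $\psi$ is large for practical values of $\beta$, and we have not implemented the algorithm. It would be interesting to replace $\psi$ by a polylogarithm, to determine the right power of $\log n$, and to extend the bound to information gain and to more than two labels.

\appendix
\section{Appendix}
\subsection{Supplementary material for Section~\ref{sec:prelim}}
\subsubsection{Proof of Lemma~\ref{lem:gini}.}
The Gini index is twice the variance of the label. Let $p_-$ and $p_+$ be the positive fractions of the two sides. The law of total variance gives
\[
G(S,\sigma)=\frac{2a(m-a)}{m^2}(p_--p_+)^2.
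\]
Since $|p_--p_+|=m|b-pa|/(a(m-a))$ and $|p_--p_+|\le1$, part (1) follows.

If $S$ has label counts $n_0,n_1$, let $I(S)=|S|g(S)=2n_0n_1/|S|$, with $I(\emptyset)=0$. Adding a positive example to a nonempty $S$ increases $I$ by $2n_0^2/(|S|(|S|+1))$. By symmetry, every insertion increases $I$ by an amount in $[0,2]$. Hence
\[
\Gamma(S,\sigma)=|S|\,G(S,\sigma)=I(S)-I(S_-)-I(S_+)
\]
changes by at most $2$ when an example is inserted, deleted, or moved to the other side. This gives (3). For (2), the same bound and $G\le\frac12$ give
\[
m\,|G(S,\sigma)-G(S',\sigma)|\le|\Gamma(S,\sigma)-\Gamma(S',\sigma)|+\big||S'|-m\big|\,G(S',\sigma)\le2c+c/2. \qquad\qed
\]

\subsection{Supplementary material for Section~\ref{sec:dyn}}\label{apx:dyn}
We first develop the data structure behind Lemma~\ref{lem:finder}. Recall that $\eps=2^{-\Lambda}$, and let $r=\lceil\Lambda^{1/4}\rceil$.

Consider a sequence of initially $N\le\eps^{-2}$ items, each with a binary label and a flag. Let $b_a$ be the sum of the first $a$ labels of the current sequence, and let $H$ be a fixed integer. The operations are deleting an item, changing a flag, and $\Max(J,q)$. Here $J$ is an interval of positions and $q$ is an integer polynomial of degree at most $r$. The answer is a flagged position $a\in J$ that maximizes $Hb_a+q(a)$, if $J$ has a flagged position. We assume that $H$ and all coefficients have $\Lambda^{O(1)}$ bits.

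\begin{lemma}\label{lem:max}
There is a number $N_0=2^{O(\Lambda^{3/4})}$ such that the initialization and any $T$ operations can be carried out deterministically in time $O((N+T)\psi)$ and space $O(N+N_0)$.
\end{lemma}
\begin{proof}
Store the items at the leaves of a weight-balanced binary tree. The size $|u|$ of a node $u$ is its number of leaves, and each child of $u$ has size at least $|u|/4$. After a deletion, this condition can be restored by single and double rotations along the search path~\cite{BM}. Each node stores its size, its label sum, and whether it contains a flagged item. A node whose subtree changes in any way is regarded as a new node. Thus $O(N+T\Lambda)$ nodes are ever created.

Let $B=2^r$, $K=16r(4B)^r$ and $N_0=(4K)^{r+1}\Lambda^C$, for a large constant $C$. Then $\log N_0=O(r^3+\log\Lambda)=O(\Lambda^{3/4})$. Every node of size at least $N_0$ has a \emph{cache}, which is empty when the node is created.

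We describe a procedure $\Eval(u,q)$. It maximizes $Hb_a+q(a)$ over the flagged positions of $u$, with positions and label sums counted from the start of $u$. For a descendant $P$ of $u$, let $M_P(q)$ be this maximum restricted to $P$. It can be computed by calling \Eval\ on $P$ with a shifted polynomial and adding a known integer. Nested shifts total at most $N$, so all integers keep $\Lambda^{O(1)}$ bits. In the same way, $\Max(J,q)$ reduces to calls on the $O(\Lambda)$ maximal subtrees inside $J$.

If $|u|<N_0$, then \Eval\ scans $u$. Otherwise, call the maximal subtrees of $u$ of size at most $|u|/B$ its \emph{coarse pieces}, and those of size at most $|u|/K$ its \emph{fine pieces}. Each fine piece lies in a coarse one. By balance, each coarse piece has size more than $|u|/(4B)$, and there are fewer than $4K$ fine pieces. Initially, every fine piece with a flagged item is \emph{live}. We discard live pieces, always keeping one that contains a maximizer, until they meet at most $2r$ coarse pieces. We then call \Eval\ on those coarse pieces and return the best answer.

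\emph{An interpolation bound.} Suppose that the live pieces meet at least $2r+1$ coarse pieces. By taking every second one, we can choose live pieces $P_0,\dots,P_r$ such that any two are separated by a whole coarse piece. Let $z_i$ be the first position of $P_i$. For a finite family of numbers, let $\spr$ denote its maximum minus its minimum. We claim that every polynomial $\phi$ of degree at most $r$ satisfies
\begin{equation}\label{eq:interp}
|\phi(a)-\phi(z_j)|\le\Delta/16\quad\text{for all $j$ and all $a\in P_j$},\qquad\text{where }\Delta=\spr_i\phi(z_i).
\end{equation}
Indeed, by Lagrange interpolation,
\[
\phi(a)-\phi(z_j)=\sum_{i\ne j}\big(\phi(z_i)-\phi(z_j)\big)\prod_{l\ne i}\frac{a-z_l}{z_i-z_l}.
\]
In absolute value, each denominator is at least $|u|/(4B)$ and each numerator is at most $|u|$. The numerator with $l=j$ is at most $|u|/K$. So the sum has absolute value at most $r\Delta(4B)^r/K=\Delta/16$.

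\emph{Discarding a piece.} The cache of $u$ has at most one entry for the tuple $(P_0,\dots,P_r)$. It consists of an earlier polynomial $q'$ and the values $M_{P_i}(q')$. If the entry exists, let $\phi=q-q'$, let $\Delta$ be as in \eqref{eq:interp}, and let $E_i=M_{P_i}(q')+\phi(z_i)$. By \eqref{eq:interp},
\begin{equation}\label{eq:estimate}
|M_{P_i}(q)-E_i|\le\Delta/16.
\end{equation}
If $\spr_iE_i\ge\Delta/8$, choose $i\ne j$ with $E_j-E_i\ge\Delta/8$. Then $M_{P_i}(q)\le M_{P_j}(q)$ by \eqref{eq:estimate}, and we discard $P_i$.

If instead $\spr_iE_i<\Delta/8$, or there is no entry, we have a \emph{miss}. We compute all the values $M_{P_i}(q)$ by $r+1$ calls to \Eval, store them with $q$ as the new entry, and discard a piece of smallest value. In both cases a maximizer stays live, so \Eval\ is correct.

\emph{Misses are rare.} Consider a miss that overwrites an entry. Then $\Delta>0$, and the definition of $E_i$ and \eqref{eq:estimate} give
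\[
\spr_iM_{P_i}(q')\ge\Delta-\spr_iE_i>\tfrac78\Delta,
\qquad
\spr_iM_{P_i}(q)\le\spr_iE_i+\tfrac18\Delta<\tfrac14\Delta.
\]
So the spread of the stored values was positive, and it is now less than half as large. This spread is a nonnegative integer of $\Lambda^{O(1)}$ bits. Hence each tuple causes $\Lambda^{O(1)}$ misses during the whole life of $u$. There are at most $(4K)^{r+1}$ tuples for each node.

\emph{Time.} Call an invocation of \Eval\ \emph{primary} if it is made by \Max\ or by a miss. By the above, there are at most $(N+T)N_0\Lambda^{O(1)}$ primary invocations. Each invocation makes at most $2r$ non-primary ones, on nodes that are smaller by a factor of at least $B$. So each primary invocation accounts for
\[
O\big((2r)^{\log_BN}\big)=O\big((2r)^{2\Lambda/r}\big)=2^{O(\Lambda^{3/4}\log\Lambda)}
\]
invocations. Apart from its recursive calls, an invocation takes time $(N_0+K^2)\Lambda^{O(1)}$, with the cache kept in a search tree. The total is $(N+T)2^{O(\Lambda^{3/4}\log\Lambda)}=O((N+T)\psi)$.

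\emph{Space.} The nodes of size at least $N_0$ are the internal nodes of a binary tree whose leaves are disjoint subtrees of size at least $N_0/4$. So there are at most $4N/N_0$ of them. For $C$ large enough, each cache takes $O(N_0)$ words, and so does the recursion stack.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:finder}.}
\textbf{Case 1: $m\ge\eps^{-2}$ or $m\le N_0$.}
For each feature and each integer $i\ge0$, keep one threshold whose left side in $S$ has size in $[i\eps m/4,(i+1)\eps m/4)$, if there is one. This gives $O(\min(m,1/\eps))$ thresholds per feature. Every split disagrees with a kept one on fewer than $\eps m/4$ examples. Since $|R|>m/2$, Lemma~\ref{lem:gini}(3) shows that the best kept split is $\eps$-optimal on $R$.

Store the label counts of $R$ between consecutive kept thresholds, and let each example point to its $d$ counters. The initialization takes time $O(dm)$, and a removal takes time $O(d)$. \Best\ scans the counters in time $O(d\min(m,1/\eps))$. All calls together take time $O(d\min(m,1/\eps)^2)$. This is $O(dm)$ if $m\ge\eps^{-2}$, and $O(dm\psi)$ if $m\le N_0$.

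\medskip\noindent\textbf{Case 2: $N_0<m<\eps^{-2}$.}
Let $H=(r+1)2^{(2r+1)\Lambda+4}$. For each feature, keep $R$ in sorted order in two copies of the structure of Lemma~\ref{lem:max}, with multipliers $H$ and $-H$. This takes space $O(dm)$. Flag an item if it has a successor with a strictly larger feature value. The flagged positions then correspond to the nontrivial splits on that feature. A removal deletes one item and changes at most one flag in each structure.

Consider a call to \Best. Let $m'=|R|$, let $p$ be the positive fraction of $R$, and let $f(x)=\sqrt{x(m'-x)}$. By Lemma~\ref{lem:gini}(1), the split at a flagged position $a$ has gain $2\rho^2$, where
\[
\rho=\frac{|b_a-pa|}{f(a)}\in[0,\tfrac12]
\]
is its \emph{score}. Let $\rho^*$ be the largest score over all features, and let $\eta=\eps/4$. It suffices to find a split with $\rho\ge\rho^*-2\eta$. Its gain is then below the maximum by $2(\rho^*+\rho)(\rho^*-\rho)\le4\eta=\eps$ at most.

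\emph{Approximating $f$.} Let $\theta=2^{-\lceil(3\Lambda+5)/r\rceil}$. For an integer $z\in[1,m'-1]$, let $\delta_z=\min(z,m'-z)$. On the complex disc $|x-z|<\delta_z$, the function $f$ is analytic and satisfies $|f|\le2\sqrt{z(m'-z)}\le m'$. By Cauchy's estimate, its Taylor polynomial of degree $r$ at $z$ has error at most
\[
2m'\theta^{r+1}\le\eps/16\qquad\text{for }|x-z|\le\theta\delta_z.
\]
The integers $z$ with $2^i\le\delta_z<2^{i+1}$ can be covered by $O(1/\theta)$ such intervals. So all positions $1,\dots,m'-1$ are covered by $O(\Lambda/\theta)=2^{O(\Lambda^{3/4})}$ intervals.

Fix one of these intervals $J$, with center $z$, a sign $\chi\in\{-1,1\}$, and a multiple $\tau\in[0,1]$ of $\eta$. Take the Taylor polynomial of degree $r$ of $-H(\chi px+\tau f(x))$ in powers of $x-z$. Replace each coefficient by an integer at distance at most $1$, and call the result $q$. After division by $H$, the rounding changes the values on $J$ by at most $(r+1)(m')^r/H\le\eps/16$. Hence
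\begin{equation}\label{eq:approx}
\Big|\frac{\chi Hb_a+q(a)}{H}-\big(\chi(b_a-pa)-\tau f(a)\big)\Big|\le\frac\eta2\qquad\text{for all }a\in J.
\end{equation}
By the binomial series, the Taylor coefficients of $f$ are $f(z)$ times explicit rationals of $\Lambda^{O(1)}$ bits. So $q$ has coefficients of $\Lambda^{O(1)}$ bits and can be computed in time $\Lambda^{O(1)}$.

\emph{Testing a value $\tau$.} For every feature, interval $J$ and sign $\chi$, call $\Max(J,q)$ on the copy with multiplier $\chi H$. Compute the gains of the returned splits exactly. The test \emph{succeeds} if one of them has score at least $\tau-\eta$.

The test succeeds whenever $\rho^*\ge\tau$. Indeed, in that case some feature, sign and flagged position have $\chi(b_a-pa)-\tau f(a)\ge0$. By \eqref{eq:approx}, the position $a'$ returned for an interval containing $a$ has $\chi(b_{a'}-pa')-\tau f(a')\ge-\eta$. Since $f(a')\ge1$, its score is at least $\tau-\eta$.

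The test succeeds at $\tau=0$ and fails at $\tau=1$. Bisection therefore finds, with $O(\Lambda)$ tests, a multiple $\tau$ of $\eta$ such that the test succeeds at $\tau$ and fails at $\tau+\eta$. The failure implies $\rho^*<\tau+\eta$. So the successful test provides a split of score at least $\tau-\eta>\rho^*-2\eta$, as required.

Each call to \Best\ makes $2^{O(\Lambda^{3/4})}$ queries to each of the $2d$ structures. There are at most $m$ calls and $m$ removals. By Lemma~\ref{lem:max}, the total time is $O(dm\psi)$. \qed

\end{document}
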